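\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A short convergence proof for the greedy randomized\\
nonlinear Bregman-Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the theorem of Xiao and Yin on the
linear convergence of the greedy randomized nonlinear Bregman-Kaczmarz method
and its relaxed version. The proof evaluates an affine function at a test point
and applies Jensen's inequality once. It improves the rate by a factor equal to
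the number of equations and admits a larger tangential cone constant. Two
examples show that the condition number printed in the original statement must
be corrected, and that the new threshold for the cone constant is sharp.
\end{abstract}

\section{Introduction}

The problem of interest is the system of nonlinear equations
\begin{equation}\label{eq:problem}
F(x)=0,\qquad x\in C,
\end{equation}
where $C\subset\R^d$ is closed and convex and $F=(F_1,\dots,F_n)^T$ is
continuously differentiable on a neighbourhood of $C$. A Bregman-Kaczmarz step
linearizes one equation and projects onto the resulting hyperplane in the
Bregman distance of a convex function $\varphi$, whose domain encodes $C$.

For orthogonal projections, Wang, Li, Bao and Gao \cite{WLBG} proved linear
convergence under the tangential cone condition when equations are sampled in
proportion to their squared residuals. Gower, Lorenz and Winkler \cite{GLW}
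treated exact and relaxed Bregman projections with fixed probabilities. Xiao
and Yin \cite{XY} combined these projections with the residual sampling, and
block variants followed \cite{XGY,BLXL}. For linear systems with unit rows,
residual sampling is known to do at least as well as the rate of Strohmer and
Vershynin \cite{SV}; see \cite{GMMN,St}. For nonlinear systems, Zhang and Li
\cite{ZL} reached a rate of that type by restricting the sampling to a
thresholded index set.

The proof of the main result of \cite{XY} has two parts. The first is a descent
estimate, stated there without proof. It comes from \cite{GLW}, whose analysis
passes through the conjugate of $\varphi$ and auxiliary results on the exact
stepsize. The second part averages this estimate using an inequality for sums
of quotients and a comparison of fourth and second moments, and loses a factor
$n$.

In this paper both parts are shortened. The decrease of the Bregman distance in
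one step is an affine function of the reference point, so the unknown solution
can be traded for a test point on the segment between the two iterates. At that
point the definitions of strong convexity and smoothness give the descent
estimate directly. Neither smoothness of the conjugate nor the size of the
exact stepsize is needed. For the averaging, the sampling weights cancel in the
mean of the \emph{reciprocal} of the guaranteed decrease, and Jensen's
inequality finishes the proof. The affine dependence is the three-point
identity of Chen and Teboulle \cite{CT}, and the computation for the relaxed
step is the usual one for mirror descent \cite{BT}. The ingredient that appears
to be new is the test point for the exact step.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:method}
recalls the methods and the theorem of \cite{XY}. The whole proof is in
Section~\ref{sec:conv}. Section~\ref{sec:ex} gives two examples, which the
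proof does not use, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\|\cdot\|$ be a norm on $\R^d$ with dual norm $\|\cdot\|_*$, and put
$\|F'(x)\|_F^2=\sum_{i=1}^n\|\nabla F_i(x)\|_*^2$. In the Euclidean case, which
is that of \cite[Theorem 4.1]{XY}, this is the squared Frobenius norm of the
Jacobian. Let $\varphi:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower
semicontinuous, with $\overline{\dom\varphi}=C$.

\begin{definition}
For $x^*\in\partial\varphi(x)$ and $y\in\dom\varphi$, the Bregman distance is
\[
D(x,y)=\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle .
\]
Given $0<\sigma\le M$, the function $\varphi$ is $\sigma$-strongly convex and
$M$-smooth if, for all such $x,x^*,y$,
\begin{equation}\label{eq:sandwich}
\frac\sigma2\|x-y\|^2\le D(x,y)\le\frac M2\|x-y\|^2 .
\end{equation}
\end{definition}

For finite $\varphi$ the upper bound is the usual notion of smoothness, the one
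used in \cite{XY}. The subgradient is omitted from the notation because, under
\eqref{eq:sandwich}, it does not affect $D$. Indeed, the difference $v$ of two
subgradients at $x$ satisfies $|\langle v,y-x\rangle|\le\frac M2\|y-x\|^2$, and
moving $y$ towards $x$ along the segment shows that $\langle v,y-x\rangle=0$.

\begin{definition}
The components of $F$ satisfy the local tangential cone condition on a set $B$
with constant $\eta\in[0,1)$ if, for all $i$ and all $x,y\in B$,
\begin{equation}\label{eq:tcc}
|F_i(x)-F_i(y)-\langle\nabla F_i(x),x-y\rangle|\le\eta\,|F_i(x)-F_i(y)| .
\end{equation}
\end{definition}

One textbook fact is needed to define the methods. If $\varphi$ is strongly
convex, then its conjugate $\varphi^*$ is finite and differentiable, and
$x=\nabla\varphi^*(x^*)$ holds exactly when $x^*\in\partial\varphi(x)$
\cite[Corollary 13.3.1, Theorems 23.5 and 26.3]{R}.

\section{The greedy randomized nonlinear Bregman-Kaczmarz method}
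\label{sec:method}

Start from $x_0^*\in\R^d$ and $x_0=\nabla\varphi^*(x_0^*)$. At step $k$, draw
$i_k=i$ with probability $F_i(x_k)^2/\|F(x_k)\|_2^2$ and set
\begin{equation}\label{eq:update}
x_{k+1}^*=x_k^*-t_k\nabla F_{i_k}(x_k),\qquad
x_{k+1}=\nabla\varphi^*(x_{k+1}^*).
\end{equation}
No update is made if $F(x_k)=0$ or $\nabla F_{i_k}(x_k)=0$. The linearized
equation defines the hyperplane
\[
H_k=\{y:\langle\nabla F_{i_k}(x_k),y\rangle=\beta_k\},\qquad
\beta_k=\langle\nabla F_{i_k}(x_k),x_k\rangle-F_{i_k}(x_k),
\]
and there are two choices of stepsize.
\begin{itemize}
\item A \emph{relaxed step} takes
$t_k=\sigma F_{i_k}(x_k)/\|\nabla F_{i_k}(x_k)\|_*^2$.
\item An \emph{exact step} takes a minimizer $t_k$ of
$t\mapsto\varphi^*(x_k^*-t\nabla F_{i_k}(x_k))+t\beta_k$. The derivative at
$t_k$, namely $\beta_k-\langle\nabla F_{i_k}(x_k),x_{k+1}\rangle$, vanishes.
Hence $x_{k+1}\in H_k$.
\end{itemize}
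The GRNBK method \cite[Algorithm 1]{XY} takes an exact step if $H_k$ meets
$\dom\partial\varphi$ and a relaxed step otherwise. The rGRNBK method
\cite[Algorithm 2]{XY} takes relaxed steps only.\footnote{Its listing in
\cite{XY} also tests whether $H_k$ meets $\dom\partial\varphi$. This is
automatic when $\varphi$ is smooth in the sense used there, since then
$\dom\partial\varphi=\R^d$.}

Fix a solution $\hat x\in\dom\varphi$ of \eqref{eq:problem} and $r>0$, and put
\[
B=\{x\in\dom\partial\varphi:D(x,\hat x)\le r\},\qquad
\kappa=\sup_{x\in B}\ \sup_{\|y\|=1}\frac{\|F'(x)\|_F}{\|F'(x)y\|_2}\ \ge1 .
\]
The standing hypotheses are as follows.
\begin{itemize}
\item[(H)] The bounds \eqref{eq:sandwich} hold and $x_0\in B$. For every
$x\in B$, the matrix $F'(x)$ has full column rank and \eqref{eq:tcc} holds with
$y=\hat x$.
\end{itemize}
For finite $\varphi$ the set $B$ is then compact, so $\kappa<\infty$. In
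general, $1/\infty$ is read as $0$.

\begin{theorem}[{\cite[Theorem 4.1]{XY}}, condition number corrected]
\label{thm:XY}
Assume \textup{(H)} with the Euclidean norm. Then
\begin{equation}\label{eq:XY}
\frac\sigma2\E\|x_k-\hat x\|_2^2\le\E D(x_k,\hat x)\le
\Big(1-\frac{2\tau_0}{nM(1+\eta)^2\kappa^2}\Big)^k\E D(x_0,\hat x)
\end{equation}
\textup{(i)} for rGRNBK, if $\eta<\frac12$ and $\tau_0=\sigma(\frac12-\eta)$,
and \textup{(ii)} for GRNBK, if $\eta<\frac{\sigma}{2M}$ and
$\tau_0=\frac\sigma2-\eta M$.
\end{theorem}

\begin{remark}
In \cite{XY} the bound is printed with a constant $\kappa_{\min}$, defined like
$\kappa$ but with minima in place of the suprema. That version is false
(Section~\ref{sec:ex1}). The argument in \cite{XY} uses the constant as an
upper bound for $\|F'(x)\|_F/\|F'(x)y\|_2$, and $\kappa$ is the least such
bound. The cone condition, and smoothness in part (i), are implicit in the
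printed statement: $\eta$ and $M$ occur in its bounds, and its proof invokes
both properties.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

Define
\[
\tau_1=\sigma\Big(\frac12-\eta\Big),\qquad
\tau_2=\frac{\sigma(1-\eta)^2-M\eta^2}{2}
=\tau_1-\frac{M-\sigma}{2}\,\eta^2 .
\]

\begin{lemma}\label{lem:descent}
Assume \textup{(H)}, $x_k\in B$ and $F_{i_k}(x_k)\ne0$. Then
$\nabla F_{i_k}(x_k)\neq0$ and
\[
D(x_{k+1},\hat x)\le D(x_k,\hat x)-\tau\delta_k^2,\qquad
\delta_k=\frac{|F_{i_k}(x_k)|}{\|\nabla F_{i_k}(x_k)\|_*},
\]
with $\tau=\tau_1$ for a relaxed step and, provided $\tau_2\ge0$, with
$\tau=\tau_2$ for an exact step.
\end{lemma}

\begin{proof}
Write $x=x_k$, $z=x_{k+1}$ and $a=\nabla F_{i_k}(x)/F_{i_k}(x)$. By
\eqref{eq:tcc}, $\langle a,x-\hat x\rangle\ge1-\eta$, so $a\ne0$ and
$\delta_k=1/\|a\|_*$. By \eqref{eq:update}, $x_k^*-x_{k+1}^*=sa$ with
$s=t_kF_{i_k}(x)$. Since $\varphi(y)$ cancels,
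\[
\Delta(y):=D(x,y)-D(z,y)=\mathrm{const}-s\langle a,y\rangle .
\]
Hence, if $s\ge0$, every test point $y\in\dom\varphi$ gives
\begin{equation}\label{eq:test}
\Delta(\hat x)\ge\Delta(y)+s\big(1-\eta-\langle a,x-y\rangle\big).
\end{equation}

For a relaxed step, $s=\sigma\delta_k^2$. Take $y=z$ in \eqref{eq:test}. By
\eqref{eq:sandwich} and completion of the square,
\[
\Delta(\hat x)\ge\frac\sigma2\|x-z\|^2-\sigma\delta_k\|x-z\|
+(1-\eta)\sigma\delta_k^2\ge\tau_1\delta_k^2 .
\]

For an exact step, $z\in H_k$ means $\langle a,x-z\rangle=1$. Thus
$\|x-z\|\ge\delta_k$, and $s=\Delta(z)-\Delta(x)=D(x,z)+D(z,x)\ge0$. Take
$y=\eta x+(1-\eta)z$. The bracket in \eqref{eq:test} vanishes, and
\eqref{eq:sandwich} gives
\[
\Delta(\hat x)\ge\frac\sigma2\|x-y\|^2-\frac M2\|z-y\|^2
=\tau_2\|x-z\|^2\ge\tau_2\delta_k^2 . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Assume \textup{(H)}. Then
\begin{equation}\label{eq:main}
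\frac\sigma2\E\|x_k-\hat x\|^2\le\E D(x_k,\hat x)\le\rho^k\,\E D(x_0,\hat x),
\qquad \rho=1-\frac{2\tau}{M(1+\eta)^2\kappa^2},
\end{equation}
holds for all $k\ge0$
\begin{enumerate}
\item[\textup{(i)}] for rGRNBK, if $\eta<\frac12$ and $\tau=\tau_1$;
\item[\textup{(ii)}] for GRNBK, if
$\eta<\frac{\sqrt\sigma}{\sqrt\sigma+\sqrt M}$ and $\tau=\tau_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases the condition on $\eta$ says that $\tau>0$. As
$\tau_2\le\tau_1$, Lemma~\ref{lem:descent} holds with this $\tau$ for every
step that the method takes, so all iterates stay in $B$.

Let $\E_k$ denote expectation given the first $k$ steps, write $x=x_k$, and
suppose that $F(x)\ne0$. The sampling weights cancel in
\[
\E_k\,\delta_k^{-2}=\sum_{i:\,F_i(x)\ne0}\frac{F_i(x)^2}{\|F(x)\|_2^2}\,
\frac{\|\nabla F_i(x)\|_*^2}{F_i(x)^2}\le\frac{\|F'(x)\|_F^2}{\|F(x)\|_2^2}.
\]
Jensen's inequality, \eqref{eq:tcc}, the definition of $\kappa$ and
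\eqref{eq:sandwich} give, in this order,
\[
\E_k\,\delta_k^2\ge\frac{\|F(x)\|_2^2}{\|F'(x)\|_F^2}
\ge\frac{\|F'(x)(x-\hat x)\|_2^2}{(1+\eta)^2\|F'(x)\|_F^2}
\ge\frac{\|x-\hat x\|^2}{(1+\eta)^2\kappa^2}
\ge\frac{2D(x,\hat x)}{M(1+\eta)^2\kappa^2}.
\]
By Lemma~\ref{lem:descent}, $\E_kD(x_{k+1},\hat x)\le\rho D(x_k,\hat x)$. This
also holds if $F(x)=0$, because then \eqref{eq:tcc} gives $F'(x)(x-\hat x)=0$,
so $x=\hat x$. Since $2\tau\le M$ and $\kappa\ge1$, we have $\rho\ge0$, and
induction yields the second inequality in \eqref{eq:main}. The first follows
from \eqref{eq:sandwich}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~\ref{thm:XY}. The factor $n$ in
\eqref{eq:XY} is absent from \eqref{eq:main}. In part (i), $\tau_1=\tau_0$. In
part (ii),
\[
\tau_2-\tau_0=(M-\sigma)\,\eta\Big(1-\frac\eta2\Big)\ge0,
\]
so $\eta<\frac\sigma{2M}$ implies $\tau_2\ge\tau_0>0$.
\end{remark}

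\section{Examples}\label{sec:ex}

Both examples have $\hat x=0$ and are computed in closed form.

\subsection{Two linear equations}\label{sec:ex1}

Take $\varphi=\frac12\|\cdot\|_2^2$ on $\R^2$, $\sigma=M=1$, $x_0=(0,1)$,
$r=\frac12$ and
\[
F(u,v)=(u+\varepsilon v,\ u-\varepsilon v),\qquad 0<\varepsilon<1 .
\]
Then (H) holds for every $\eta$. The squared singular values of $F'$ are $2$
and $2\varepsilon^2$, so $\kappa_{\min}^2=1+\varepsilon^2$ and
$\kappa^2=1+\varepsilon^{-2}$. Both methods project orthogonally onto the two
lines $F_i=0$ in alternation, which gives
\[
\frac{D(x_k,0)}{D(x_0,0)}=\frac1{1+\varepsilon^2}
\Big(\frac{1-\varepsilon^2}{1+\varepsilon^2}\Big)^{2(k-1)},\qquad k\ge1 .
\]
For $\varepsilon=\frac1{10}$ this ratio exceeds $0.96^k$. With $\eta=\frac14$
and $\kappa_{\min}$ in place of $\kappa$, both parts of Theorem~\ref{thm:XY}
would bound it by $(85/101)^k<0.85^k$. So the printed version fails for every
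$k\ge1$. On the other hand, for $\eta=0$ Theorem~\ref{thm:main} has
$\rho=1/(1+\varepsilon^2)$, and \eqref{eq:main} is an equality at $k=1$.

\subsection{One nonlinear equation}

Take $d=n=1$, $0<\eta<1$, an integer $m\ge1$ and
\[
\varphi(x)=\begin{cases}\sigma x^2/2,&x\ge0,\\ Mx^2/2,&x<0,\end{cases}
\qquad F(x)=x-\frac{\eta\,x^{2m+1}}{2m+1}.
\]
Then \eqref{eq:sandwich} holds and $D(x,0)=\varphi(x)$. With $x_0=1$ and
$r=\sigma/2$ we have $x_0\in B\subset[-1,1]$. On $[-1,1]$ the derivative $F'$
is concave with values in $[1-\eta,1]$. Its mean $\mu$ between two points
$x\ne y$ therefore satisfies $\frac12(F'(x)+1-\eta)\le\mu\le1$, whence
\[
1-\eta\le\frac{F'(x)}{\mu}\le\frac2{2-\eta}\le1+\eta .
\]
This is \eqref{eq:tcc}, so (H) holds. The exact step is a Newton step, and
\[
x_1=-\frac{\eta}{1-\eta}\cdot\frac{2m}{2m+1},\qquad
\frac{D(x_1,0)}{D(x_0,0)}=\frac{M\eta^2}{\sigma(1-\eta)^2}
\Big(\frac{2m}{2m+1}\Big)^2 .
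\]
If $\eta>\sqrt\sigma/(\sqrt\sigma+\sqrt M)$, the ratio exceeds $1$ for large
$m$. Above the threshold of Theorem~\ref{thm:main}(ii), therefore, no bound of
the form \eqref{eq:main} with $\rho\le1$ holds in general.

\section{Conclusions}\label{sec:concl}

The convergence theorem of Xiao and Yin, with its condition number corrected,
follows from inequality \eqref{eq:test} and one application of Jensen's
inequality. The relaxed and exact steps differ only in the choice of test
point. The argument works in any norm, removes the factor $n$ from the rate,
and extends the range of the exact method from $\eta<\sigma/(2M)$ to
$\eta<\sqrt\sigma/(\sqrt\sigma+\sqrt M)$, beyond which the Bregman distance can
increase.

\end{document}
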